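\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathbb K}
\newcommand{\MM}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{Im}

\title{A short proof of the strict \texorpdfstring{$24m/5$}{24m/5} lower bound
for \texorpdfstring{$\langle 3,2,m\rangle$}{(3,2,m)} matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Tsyganov, Parkina, Samsonov and
Rakhuba: over every field, the $\MM{3,2,m}$ matrix multiplication tensor has
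rank greater than $24m/5$. The proof applies one dimension inequality twice.
It reaches the strict bound directly, with no analysis of an equality case
and no invariant subspaces or eigenvectors. A few more lines recover Yang's
sharper bound $(24m+2)/5$, for $m\geq2$.
\end{abstract}

\section{Introduction}

Fix a field $\K$ and a positive integer $m$. The rank $R_{\K}(\MM{3,2,m})$,
or bilinear complexity, of the product of a $3\times2$ and a $2\times m$
matrix is the least $r$ for which there are linear forms $\alpha_i,\beta_i$
and matrices $C_i\in\K^{3\times m}$ with
\begin{equation}\label{eq:algorithm}
 AB=\sum_{i=1}^{r}\alpha_i(A)\beta_i(B)C_i,
 \qquad \forall A\in\K^{3\times2},\quad\forall B\in\K^{2\times m}.
\end{equation}
We call any such identity a bilinear algorithm of length $r$.

The case $m=5$ illustrates the earlier bounds. The rank is at most $25$ by
\citet{hk}, at least $22$ by \citet{blaser}, and at least $23$ over the
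two-element field by \citet{jt}. \citet{shitov} proved
$R_{\K}(\MM{2,2,m})\geq7m/2$, and the first version of \citet{yang} extended
his method to give $R_{\K}(\MM{3,2,m})\geq24m/5$. \citet{tpsr} showed that
this inequality is strict, which settles $m=5$. The revised version of
\citet{yang} improves the bound to $(24m+2)/5$ for $m\geq3$.

In this paper, we give a simpler proof of the main result of \citet{tpsr}.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
For every field $\K$ and every integer $m\geq1$,
\[
 R_{\K}(\MM{3,2,m})>\frac{24m}{5}.
\]
\end{restatable}

Both earlier proofs first establish the non-strict bound and then study when
it is tight. \citet{tpsr} extract from the equality case a subspace invariant
under two diagonal matrices, find a common eigenvector in it, and rule that
vector out. \citet[Section~4.1]{yang} bounds the codimension of one auxiliary
subspace in another and compares it with a growth estimate obtained from an
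invariant flag.

We keep the setting of Shitov and Yang, including Yang's normalization, but
count differently, so that this second stage is not needed. An algorithm
determines an $m$-dimensional space $J_u$ for each nonzero $u\in\K^3$. We
bound $\dim(J_u+J_{u'})$ for \emph{every} independent pair $u,u'$, and add
the bounds for two pairs that share a vector. The freedom to choose the
shared vector makes the result strict.

As in \citet{tpsr}, the Hopcroft--Kerr algorithm of length $25$ then yields
an exact value.

\begin{corollary}
Over every field $\K$, we have $R_{\K}(\MM{3,2,5})=25$.
\end{corollary}

\paragraph{Notation.}
Elements of $\K^3$ are columns, and $e_1,e_2,e_3$ is the standard basis.
Vectors in $\K^r$ are multiplied coordinatewise. This makes $\K^r$ a
commutative algebra, in which a vector with no zero coordinate is invertible.
Given an algorithm, put $\alpha=(\alpha_1,\ldots,\alpha_r)$ and
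$\beta=(\beta_1,\ldots,\beta_r)$, and define $W:\K^r\to\K^{3\times m}$ by
$W(w)=\sum_i w_iC_i$. Then~\eqref{eq:algorithm} reads
\begin{equation}\label{eq:W}
 W\bigl(\alpha(A)\beta(B)\bigr)=AB.
\end{equation}

\section{Preliminary lemmas}\label{sec:lemmas}

Throughout this section, $\K$ is infinite and~\eqref{eq:algorithm} is a fixed
algorithm in which every $\alpha_i$ is nonzero. For $t\in\K$, let $p_t$ be
the row $(1,t)$.

\begin{lemma}[Normalization]\label{lem:normalization}
There exists $\tau\in\K$ such that the vectors $a_u=\alpha(up_\tau)\in\K^r$,
where $u\in\K^3$, have the following properties:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
 \item for each $i$, the linear form $u\mapsto(a_u)_i$ is nonzero;
 \item $a_u\beta(B)\neq0$ for all nonzero $u\in\K^3$ and all nonzero
 $B\in\K^{2\times m}$.
\end{enumerate}
\end{lemma}

\begin{remark}
This is the strong normalization of \citet[Lemma~6]{yang}, stated without a
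change of basis. The proof below follows his.
\end{remark}

\begin{proof}
Let $L(t)$ be the $r\times3$ matrix of the map $u\mapsto\alpha(up_t)$. Its
minors are polynomials in $t$. Choose $\tau$ that is not a root of any
nonzero minor, of any size. The coefficients of the three entries of row $i$
are the six coefficients of $\alpha_i\neq0$, so (i) holds.

Given $B\neq0$, pick $t\in\{0,1\}$ with $p_tB\neq0$. The map
\[
 u\longmapsto W\bigl(\alpha(up_t)\beta(B)\bigr)=u\,(p_tB)
\]
is injective, and it involves only the rows $i$ of $L(t)$ with
$\beta_i(B)\neq0$. These rows therefore have rank three. By the choice of
$\tau$, so do the same rows of $L(\tau)$, which is (ii).
\end{proof}

Fix such a $\tau$. For $u\in\K^3$ and $v\in\K^{1\times m}$, put
\[
 z_u=\alpha\bigl(u\,(0,1)\bigr),\qquad
 x_v=\beta\begin{pmatrix}v\\0\end{pmatrix},\qquad
 y_v=\beta\begin{pmatrix}-\tau v\\v\end{pmatrix}.
\]
By~\eqref{eq:W},
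\begin{equation}\label{eq:table}
 W(a_uy_v)=0,\qquad W(a_ux_v)=W(z_uy_v)=uv.
\end{equation}
The matrices $uv$ span $\K^{3\times m}$, so $H=\ker W$ has dimension
$h=r-3m$. By~\eqref{eq:table}, it contains the subspaces
\[
 J_u=\{a_uy_v: v\in\K^{1\times m}\},\qquad M=\sum_{u\in\K^3}J_u.
\]
Lemma~\ref{lem:normalization}(ii) gives $\dim J_u=m$ for every $u\neq0$.
Since $a_u$ is linear in $u$, we have $M=J_{u_1}+J_{u_2}+J_{u_3}$ for every
basis $u_1,u_2,u_3$ of $\K^3$.

\begin{lemma}[Dimension inequality for pairs]\label{lem:pairs}
If $u_2,u_3\in\K^3$ are linearly independent, then
\[
 \dim(J_{u_2}+J_{u_3})\leq \dim M+2h-4m.
\]
\end{lemma}

\begin{remark}
The vector $a_1x-zy$ below and the cancellation in~\eqref{eq:outside} come
from Shitov's argument, as presented in \citet[Section~2]{yang}.
Relation~\eqref{eq:kernel} is the one behind Yang's skew augmentation. Both
are also used by \citet{tpsr}.
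\end{remark}

\begin{proof}
Over an infinite field, $\K^3$ is not a finite union of planes. Hence we can
choose $u_1$ outside the span of $u_2,u_3$ and outside the kernels of the $r$
forms in Lemma~\ref{lem:normalization}(i). Write $a_k=a_{u_k}$ and
$z=z_{u_1}$. Then $a_1$ is invertible, and we define a linear map
\[
 \Psi:M\times H\times H\longrightarrow\K^r,\qquad
 \Psi(f,g,g')=a_1^{-1}(zf+a_2g+a_3g').
\]
Let $v\in\K^{1\times m}$, and write $x=x_v$ and $y=y_v$. The vectors $a_ky$
lie in $M\subseteq H$, and $d=a_1x-zy$ lies in $H$ by~\eqref{eq:table}.
Commutativity gives
\begin{gather}
 \Psi(0,a_3y,-a_2y)=0,\label{eq:kernel}\\
 \Psi(0,a_1y,0)=a_2y,\qquad \Psi(0,0,a_1y)=a_3y,\label{eq:inside}\\
 \Psi(a_1y,0,0)=zy,\qquad \Psi(a_2y,d,0)=a_2x,\qquad
 \Psi(a_3y,0,d)=a_3x.\label{eq:outside}
\end{gather}
Now let $v$ vary. By~\eqref{eq:kernel}, $\dim\ker\Psi\geq\dim J_{u_3}=m$.
By~\eqref{eq:inside}, $H\cap\im\Psi$ contains $J_{u_2}+J_{u_3}$. Finally, $W$
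sends the three vectors in~\eqref{eq:outside} to $u_1v$, $u_2v$ and $u_3v$,
so $W(\im\Psi)=\K^{3\times m}$. Rank--nullity for $\Psi$ and for the
restriction of $W$ to $\im\Psi$ yields
\[
 \begin{aligned}
 \dim M+2h&=\dim\ker\Psi+\dim(H\cap\im\Psi)+\dim W(\im\Psi)\\
 &\geq m+\dim(J_{u_2}+J_{u_3})+3m,
 \end{aligned}
\]
as required.
\end{proof}

\section{The main theorem}

\mainthm*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Normalization.}
By bilinearity, an algorithm over $\K$ remains valid over the algebraic
closure of $\K$, and terms with $\alpha_i=0$ can be dropped. We may therefore
work in the setting of Section~\ref{sec:lemmas}. If
$J_{e_2}\cap J_{e_3}=\{0\}$, then $h\geq2m$, so $r\geq5m$ and we are done.

\textbf{Choice of the shared vector.}
Otherwise, take $w\in J_{e_2}\cap J_{e_3}$ and an index $i$ with $w_i\neq0$.
Since $w\in J_{e_2}$, we have $(a_{e_2})_i\neq0$. Hence there is $c\in\K$
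such that $u=e_1+ce_2$ satisfies $(a_u)_i=0$. Every vector of $J_u$ then
vanishes in coordinate $i$, so $w\notin J_u$.

\textbf{Application of the dimension inequality.}
Put $P=J_u+J_{e_2}$ and $Q=J_u+J_{e_3}$. Since $u,e_2,e_3$ is a basis,
$P+Q=M$. The intersection $P\cap Q$ contains both $J_u$ and $w$, so its
dimension is at least $m+1$. Applying Lemma~\ref{lem:pairs} to $P$ and to
$Q$, we obtain
\begin{equation}\label{eq:final}
 \dim M+m+1\leq\dim P+\dim Q\leq2(\dim M+2h-4m).
\end{equation}
Thus $9m+1\leq\dim M+4h\leq5h=5r-15m$, that is, $5r\geq24m+1$.
\end{proof}

\begin{remark}
Using two coordinates in place of one gives $5r\geq24m+2$ for $m\geq2$, and
so recovers \citet[Theorem~1]{yang}. For each pair $i<j$, fix a nonzero
$u_{ij}\in\K^3$ such that $a_{u_{ij}}$ vanishes in coordinates $i$ and $j$.
Since $\K$ is infinite, some plane contains none of the $u_{ij}$. Let
$u_2,u_3$ be a basis of that plane, and put $N=J_{u_2}\cap J_{u_3}$.

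If $\dim N\leq1$, Lemma~\ref{lem:pairs} gives $2m-1\leq3h-4m$. By
integrality $h\geq2m$, so $5r\geq25m\geq24m+2$. If $\dim N\geq2$, the
projection of $N$ to some two coordinates $i<j$ is onto $\K^2$. For
$u=u_{ij}$, this projection kills $J_u$, so $\dim(J_u+N)\geq m+2$. With
$P=J_u+J_{u_2}$ and $Q=J_u+J_{u_3}$, inequality~\eqref{eq:final} now holds
with $m+2$ in place of $m+1$, which gives the claim.
\end{remark}

\section{Verification}

\citet{tpsr} report a Lean~4 formalization of their proof of
Theorem~\ref{thm:main}. The proof given here has not been machine-checked.

\end{document}
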